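# Minimal entropy production under quadratic control is NP-hard to approximate with two temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdamped system can be steered between Gaussian states by a time-varying quadratic potential. With one heat bath, the least entropy production is given by a Wasserstein formula. With several, Movilla Miangolarra, Taghvaei and Georgiou obtained such a formula when non-conservative forces are available, and only first-order conditions when they are not. We show that this difference cannot be removed unless P = NP. For any fixed rational temperatures $T_h>T_c$, with the dimension part of the input, it is NP-hard to approximate the least entropy production over quadratic potentials within a factor $1+c\alpha$. Here $\alpha=(T_h-T_c)^2/(4T_hT_c)$, and $c>0$ depends only on an upper bound for $T_h/T_c$. The hard transitions are well conditioned and fast, and on fast transitions we prove that the Wasserstein formula is accurate within a factor $1+4\alpha$. For fast transitions and bounded temperature ratios, its error therefore has the best order attainable in polynomial time, unless P = NP. These statements allow indefinite stiffness matrices. If the potential must always be confining, the problem remains NP-hard to approximate within a constant factor that depends on the temperatures.

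## I. Introduction

The second law assigns a cost to every transition completed in finite time, and stochastic thermodynamics has made that cost computable in many cases. For an overdamped system in a single heat bath, the least entropy production is proportional to a squared Wasserstein distance [1], [2]. Between Gaussian states it is attained by a quadratic potential and is explicit in every dimension [3].

Movilla Miangolarra, Taghvaei and Georgiou [4], [5] studied what happens when different coordinates are held at different temperatures. If non-conservative forces are allowed, a weighted Wasserstein formula survives. If the force must come from a quadratic potential, they arrive at a nonlinear two-point boundary value problem, for which [4, Sec. VI] proposes a shooting method. Since standard covariance steering problems can be made convex [6], one might expect a closed form or a convex reformulation here too.

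In this work we show that, unless P = NP, no polynomial-time method solves the problem, already for two baths at arbitrarily close fixed temperatures. Let
$$
\kappa=\frac{T_h}{T_c},\qquad \alpha=\frac{(\kappa-1)^2}{4\kappa}.
$$
On fast transitions (defined in Section II), with no sign constraint on the stiffness, the formula of [4] approximates the conservative optimum within a factor $1+4\alpha$ (Proposition 1). Our main result is that reaching $1+c\alpha$ is NP-hard, with $c$ uniform over any bounded range of $\kappa$ (Proposition 5). A constant gap, depending on the temperatures, persists for confining potentials (Proposition 6).

The closest comparison of conservative and non-conservative driving that we know of is the factor $4/3$ of van der Meer and Dechant for a class of jump processes [7]. Hardness results are known for entropy production in Boolean circuits [8], and for linear control design with structured feedback [9]. Here every entry of the symmetric stiffness matrix is controlled, and the hard instance is carried entirely by the two end-point covariances. We use the lifting of covariance paths to matrix factors [10], [11], and the non-uniqueness of Wasserstein geodesics between singular covariances [12]. Anisotropy breaks the tie between these geodesics, and choosing the best one becomes an orthogonal alignment problem. Related alignment problems were recently shown to be NP-hard [13], [14]. We need a version with bounded matrices and a gap proportional to the dimension, and we prove it below.

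Section II sets up the model. Section III bounds the error of the Wasserstein formula and treats short durations. Section IV computes the cost of a family of transitions in terms of an alignment problem, which Section V shows to be hard. Section VI derives the two hardness results.

## II. Thermodynamic Systems Under Quadratic Control

We take $k_B=\gamma=1$. A prime denotes transposition, $\langle M,N\rangle=\operatorname{tr}(M'N)$, $|\cdot|$ is the Frobenius or Euclidean norm, and $\|\cdot\|$ is the operator norm.

### A. The control problem

Let $T$ be a positive diagonal $n\times n$ matrix with largest entry $T_h$ and smallest entry $T_c$. A *protocol* is a bounded measurable symmetric matrix function $K(t)$, and the dynamics are
$$
dX_t=-K(t)X_t\,dt+\sqrt{2T}\,dB_t .
$$
For zero-mean Gaussian states, the covariance and the entropy production obey [4]
$$
\dot\Sigma=-K\Sigma-\Sigma K+2T,\qquad
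S_{\rm tot}=\int_0^{t_f}\big|T^{-1/2}(T\Sigma^{-1}-K)\Sigma^{1/2}\big|^2dt. \tag{1}
$$

A *transition* consists of end-points $\Sigma_0,\Sigma_1>0$ and a duration $t_f$. Let $S_*$ be the infimum of $S_{\rm tot}$ over the protocols that realize it. Let $S_+$ be the infimum over those with $K(t)>0$. We treat both, because [4] introduces $K$ as positive definite, while its optimality conditions are those of the unconstrained problem.

For positive semidefinite matrices, the Wasserstein distance is [10]
$$
W_2(G_0,G_1)^2=\min_{Y_iY_i'=G_i}|Y_1-Y_0|^2=\operatorname{tr}\big[G_0+G_1-2(G_0^{1/2}G_1G_0^{1/2})^{1/2}\big].
$$
By [4, Sec. IV], the least entropy production under non-conservative forces is
$$
S_W=t_f^{-1}\,W_2\big(T^{-1/2}\Sigma_0T^{-1/2},\,T^{-1/2}\Sigma_1T^{-1/2}\big)^2 .
$$
Thus $S_W\le S_*\le S_+$. Put $\bar I=\frac12\operatorname{tr}(T\Sigma_0^{-1}+T\Sigma_1^{-1})$. We call a transition *fast* if $t_f\bar I\le S_W$. For distinct end-points this holds for all small $t_f$.

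### B. Gradient and circulating velocities

Let $Q$ be any orthogonal matrix. We pass to the coordinates $y=QT^{-1/2}x$, rescale time to $[0,1]$, and set
$$
G=QT^{-1/2}\Sigma T^{-1/2}Q',\qquad \mathbf T=QTQ'/T_c,\qquad I\le\mathbf T\le\kappa I .
$$
A *path* is a Lipschitz curve of positive definite matrices $G_t$. Given a square factor $G=YY'$, a *velocity* of the path is a matrix $V$ with $VY'+YV'=\dot G$. It represents the vector field $y\mapsto VY^{-1}y$.

Matrices $\Lambda Y$ with $\Lambda$ symmetric are called *gradient*, and matrices $Y\Omega$ with $\Omega$ skew-symmetric are called *circulating*. These two subspaces are orthogonal complements. Any two velocities of a path differ by a circulating matrix.

For each $\tau\ge0$, a path has exactly one velocity of the form
$$
V^\tau=\tau G^{-1}Y+\mathbf T^{-1}\Lambda^\tau Y,\qquad \Lambda^\tau\text{ symmetric}. \tag{2}
$$
Indeed, with $\mathsf G=\mathbf T^{1/2}G\mathbf T^{1/2}$, the matrix $\mathsf A=\mathbf T^{-1/2}\Lambda^\tau\mathbf T^{-1/2}$ must solve the Lyapunov equation
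$$
\mathsf A\mathsf G+\mathsf G\mathsf A=\mathbf T^{1/2}\dot G\,\mathbf T^{1/2}-2\tau\mathbf T .
$$
For $\tau=t_f$ this is (1), with $\Lambda^\tau=-t_fT_c^{-1}QT^{1/2}KT^{1/2}Q'$. Paths thus correspond to protocols, and
$$
t_fS_{\rm tot}=J_{t_f}(G),\qquad\text{where}\quad J_\tau(G):=\int_0^1|V^\tau|^2dt .
$$

The *expansion rate* of a path is the largest eigenvalue of $\mathbf T^{-1}\Lambda^0$. The Lyapunov equation gives $\Lambda^\tau<\Lambda^0$ for $\tau>0$. Hence a path with nonpositive expansion rate is realized with $K(t)>0$, for every $t_f$.

We need two estimates. Let $V$ be any velocity, let $\Lambda$ be symmetric, and put $\mathcal R=\mathbf TV-\Lambda Y$. Then, for all vectors $\xi$,
$$
|V^0-V|\le|\mathcal R|, \tag{3}
$$
$$
|\xi'(\Lambda^0-\Lambda)\xi|\le\sqrt\kappa\,\|\mathcal R\|\,|\xi|\,|Y^{-1}\xi| . \tag{4}
$$
For (3), the matrix $w=V^0-V$ is circulating, so $|w|^2\le\langle\mathbf Tw,w\rangle=-\langle\mathcal R,w\rangle$. For (4), put $X=\mathbf T^{1/2}Y$ and $x=\mathbf T^{1/2}\xi$. Solving the Lyapunov equation gives
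$$
\xi'(\Lambda^0-\Lambda)\xi=2\int_0^\infty\big\langle\mathcal R'\mathbf T^{-1/2}e^{-s\mathsf G}x,\;X'e^{-s\mathsf G}x\big\rangle\,ds .
$$
Now apply the Cauchy–Schwarz inequality, with $\int|e^{-s\mathsf G}x|^2ds=\frac12|Y^{-1}\xi|^2$ and $\int|X'e^{-s\mathsf G}x|^2ds=\frac12|x|^2$.

## III. Conservative Versus Non-Conservative Actuation

### A. Accuracy of the Wasserstein formula

The next bound adapts the argument behind the Kantorovich inequality.

**Proposition 1.** *Every transition satisfies*
$$
S_W\le S_*\le S_W+\alpha\Big(\sqrt{S_W}+\sqrt{t_f\bar I}\Big)^2 .
$$
*In particular, $S_*\le(1+4\alpha)S_W$ for fast transitions.*

*Proof.* Follow the Wasserstein geodesic $Y_t=M_tG_0^{1/2}$, where $M_t=(1-t)I+tM$ and $M>0$ is the optimal map. Then $\dot Y$ is gradient and $|\dot Y|^2=t_fS_W$.

Let $\tau=t_f$ and $f=V^\tau-\tau G^{-1}Y$. The gradient part of $f$ is $f_0=\dot Y-\tau G^{-1}Y$, and its circulating part is $w=V^\tau-\dot Y$. Since $\mathbf Tf$ is gradient,
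$$
|w|^2=\Big\langle\Big(I-\tfrac{2}{\kappa+1}\mathbf T\Big)f,\,w\Big\rangle\le\frac{\kappa-1}{\kappa+1}|f||w| .
$$
Together with $|f|^2=|f_0|^2+|w|^2$, this gives $|w|^2\le\alpha|f_0|^2$.

Diagonalizing $M$ shows that $|G^{-1}Y|^2=\operatorname{tr}(G_0^{-1}M_t^{-2})$ is convex in $t$, so its integral is at most $\bar I$. Integrating $|V^\tau|^2=|\dot Y|^2+|w|^2$ and using the triangle inequality for $f_0$ proves the claim. ∎

### B. Short durations

Call a Lipschitz curve of square, possibly singular, matrices $Y_t$ *admissible* if $Y'\mathbf T\dot Y$ is symmetric almost everywhere. For invertible $Y$ this means $\dot Y=V^0$. For $G_0,G_1\ge0$, define
$$
d(G_0,G_1)^2=\inf\Big\{\int_0^1|\dot Y|^2dt:\ Y\text{ admissible},\ Y_0Y_0'=G_0,\ Y_1Y_1'=G_1\Big\}.
$$
Admissibility is preserved by reparametrization and by right multiplication with a constant orthogonal matrix. Hence $d$ satisfies the triangle inequality. Solving $\dot Y=\mathbf T^{-1}\Lambda^0Y$ shows that $d^2\le J_0(G)$ for every path with these end-points.

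Choose factors of $G_0,G_1$ that minimize $|\mathbf T^{1/2}(Y_1-Y_0)|$. By the polar decomposition, $Y_0'\mathbf TY_1$ is symmetric and positive semidefinite, so $(1-t)Y_0+tY_1$ is admissible. We call this curve a *segment*. It shows that
$$
d(G_0,G_1)\le\sqrt\kappa\,W_2(G_0,G_1)\le\sqrt{\kappa n\|G_0-G_1\|}, \tag{5}
$$
where the last step uses $\|G_0^{1/2}-G_1^{1/2}\|^2\le\|G_0-G_1\|$. If $G_0,G_1\ge uI$ with $u>0$, the covariance along the segment is at least $\frac{u}{2\kappa}I$. Traversed in time $\sigma$, the segment contributes at most $\kappa W_2^2/\sigma$ to $J_0$.

We must compare $J_\tau$ with $d^2$ uniformly in the dimension. The difficulty is that a competing path may approach singular matrices, where the first term of (2) is large.

**Proposition 2.** *Let $G$ be a path from $G_0$ to $G_1$, and let $\tau\ge0$.*

*(a) If $G_t\ge uI$ for all $t$, then $J_\tau^{1/2}\le J_0^{1/2}+\kappa\tau\sqrt{n/u}$.*

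*(b) Without this assumption, for every $\ell>0$,*
$$
d(G_0,G_1)\le\big(1+\kappa\ell^{-1/2}\big)J_\tau^{1/2}+\big(\kappa\tau e^{\ell}+2\sqrt\kappa\,e^{-\ell/2}\big)\sqrt n .
$$

*Proof.* Part (a) follows from (3) with $V=V^\tau$ and $\Lambda=\Lambda^\tau$.

For (b), take $Y=G^{1/2}$ and $V=V^\tau$. For $u>0$ put $\tilde G=G+uI$ and $\tilde Y=\tilde G^{1/2}$. Then $\tilde V=VY\tilde Y^{-1}$ is a velocity of $\tilde G$, and $|\tilde V|\le|V|$. From (2) and $I=\tilde G^{-1}G+u\tilde G^{-1}$,
$$
\mathbf T\tilde V=\big(\tilde G^{-1}G\Lambda^\tau G\tilde G^{-1}\big)\tilde Y+\tau\tilde G^{-1}G\,\mathbf T\tilde Y^{-1}+M,\qquad M=u\tilde G^{-1}\mathbf T\tilde V .
$$
The first term is gradient, and the second has norm at most $\kappa\tau\sqrt{n/u}$. Also, $M+\tilde Y^{-1}M'\tilde Y$ is gradient, and
$$
|\tilde Y^{-1}M'\tilde Y|=u\,|\tilde G^{-1}YV'\mathbf T\tilde Y^{-1}|\le\kappa\sqrt u\,|VY\tilde G^{-1}| .
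$$
Since $\int_0^\infty G(G+uI)^{-2}du=I$,
$$
\int_0^\infty\Big(u\int_0^1|VY\tilde G^{-1}|^2dt\Big)\frac{du}{u}=J_\tau(G).
$$
The expression in parentheses is therefore at most $J_\tau/\ell$ for some $u\in[e^{-2\ell},e^{-\ell}]$. For this $u$, (3) gives
$$
J_0(\tilde G)^{1/2}\le(1+\kappa\ell^{-1/2})J_\tau(G)^{1/2}+\kappa\tau e^\ell\sqrt n .
$$
Applying (5) at the two ends completes the proof. ∎

## IV. Entropy Production as Matrix Alignment

Fix $\bar\kappa$ and assume $1<\kappa\le\bar\kappa$. In this section the constants in $O(\cdot)$ depend only on $\bar\kappa$. For matrices, $O(\cdot)$ refers to the operator norm unless stated otherwise.

### A. A family of transitions

Let $A_1,A_2,B_1,B_2$ be symmetric $k\times k$ matrices with spectra in $[1,3]$, and define
$$
\mu=\min_{R'R=I}\ \sum_{j=1}^2|A_jR-RB_j|^2 . \tag{6}
$$
Take parameters $L\ge2$ and $0<\eta\le L^{-4}$, and put $\theta=(\kappa-1)\eta$. Let $n=4k$, $T=\operatorname{diag}(T_hI_{2k},T_cI_{2k})$, and
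$$
F=\operatorname{diag}\Big((A_1^{-1/2}A_2A_1^{-1/2})^{1/2},\ (B_2^{-1/2}B_1B_2^{-1/2})^{1/2}\Big),\qquad
Q=\exp\begin{pmatrix}0&-\eta F\\ \eta F&0\end{pmatrix}.
$$
Then
$$
\mathbf T=I+(\kappa-1)Q\begin{pmatrix}I&0\\0&0\end{pmatrix}Q'=\begin{pmatrix}\kappa I&\theta F\\ \theta F&I\end{pmatrix}+O(\theta\eta). \tag{7}
$$
The idealized end-points are
$$
\bar G_0=\operatorname{diag}(A_1,\,0,\,L^2I_{2k}),\qquad \bar G_1=\operatorname{diag}(0,\,B_2,\,L^2I_{2k}).
$$
The first block of coordinates is compressed while the second expands. The Wasserstein cost does not depend on how these two blocks are correlated along the way. Under conservative forces they drag the third block, at a cost that does depend on this correlation.

To describe it, let $a,b$ have the same number of columns, with $aa'=A_1$ and $bb'=B_2$. Then $ab'=A_1^{1/2}RB_2^{1/2}$ for some $R$ with $\|R\|\le1$. Put
$$
C_t=\begin{pmatrix}(1-t)a\\ tb\end{pmatrix},\qquad \Delta=\dot C=\begin{pmatrix}-a\\ b\end{pmatrix},\qquad H=\Delta'F .
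$$
Multiplying out the blocks gives $|\Delta|^2=\operatorname{tr}(A_1+B_2)$ and
$$
\phi:=|H|^2=\operatorname{tr}(A_2+B_1),\qquad
\psi:=|\Delta H|^2=\operatorname{tr}(A_1A_2+B_1B_2)+\sum_{j=1}^2\operatorname{tr}(A_jRB_jR').
$$
The function $\psi$ is convex in $R$, so its maximum over $\|R\|\le1$ is attained at an orthogonal matrix $R_*$. Expanding (6) shows that this maximum is
$$
\psi_*=\tfrac12\big(|A_1+A_2|^2+|B_1+B_2|^2-\mu\big).
$$
Define
$$
\mathcal E=\operatorname{tr}(A_1+B_2)+\theta^2\phi-\frac{\kappa^2\theta^2}{3L^2}\,\psi_* . \tag{8}
$$
Thus $\mathcal E$ equals an explicit quantity plus $\kappa^2\theta^2\mu/(6L^2)$.

### B. Their cost

**Proposition 3.**

*(a) $d(\bar G_0,\bar G_1)^2\ge\mathcal E-O(\theta^2L^{-4}k)$.*

*(b) Let $0<\sigma\le1/4$, and suppose that*
$$
\sigma^3I\le G_i-\bar G_i\le3\sigma^3I,\qquad i=0,1. \tag{9}
$$
*Then some path from $G_0$ to $G_1$ has $J_0\le\mathcal E+O((\theta^2L^{-4}+\sigma)k)$ and $G_t\ge uI$, where $u>0$ depends only on $\bar\kappa,L,\sigma$.*

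*Proof of (a).* Any admissible curve between $\bar G_0$ and $\bar G_1$ can be written as
$$
Y_t=\begin{pmatrix}C_t+E_t\\ Z_t\end{pmatrix},\qquad E_0=E_1=0,\qquad Z_iZ_i'=L^2I,\quad Z_iC_i'=0\quad(i=0,1),
$$
for some $a,b$ as above. Its energy is $|\Delta|^2+\mathcal D$, where $\mathcal D=\int(|\dot E|^2+|\dot Z|^2)dt$. We may assume $\mathcal D\le\theta^2\phi$, since otherwise the energy exceeds $\mathcal E$. Then $|E_t|$ and $|Z_t-Z_0|$ are $O(\theta\sqrt k)$. So is $|Z_0\Delta'|$, because $Z_0\Delta'=(Z_0-Z_1)C_1'$.

Consider the skew-symmetric matrix
$$
\Theta=L^{-2}(Z_0'H'-HZ_0)=O(1/L).
$$
Up to errors of Frobenius norm $O(\theta\sqrt k)$,
$$
Z_t\Theta=H',\qquad \Delta\Theta=-L^{-2}\Delta HZ_0 . \tag{10}
$$
Admissibility gives $\int\langle\mathbf TY\Theta,\dot Y\rangle dt=0$. We insert (7) into this identity. The remainder in (7) contributes $O(\theta\eta k)$, since $|Y\Theta|=O(\sqrt k)$. By (10), the four blocks contribute the following, each up to an error $O(\theta^2k)$:
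$$
\begin{aligned}
\int\langle Z\Theta,\dot Z\rangle&=\int\langle H',\dot Z\rangle,\\
\theta\int\langle FZ\Theta,\Delta+\dot E\rangle&=\theta\phi,\\
\theta\int\langle F(C+E)\Theta,\dot Z\rangle&=0,\\
\kappa\int\langle(C+E)\Theta,\Delta+\dot E\rangle&=-2\kappa\int\langle\Delta\Theta,E\rangle=\int\langle P_t,\dot E\rangle ,
\end{aligned}
$$
where $P_t=\kappa L^{-2}(1-2t)\Delta HZ_0$. The last line uses the symmetry of $C'\Delta$ and integration by parts. As $\theta=O(\eta)$, we obtain
$$
-\int\big(\langle H',\dot Z\rangle+\langle P_t,\dot E\rangle\big)dt=\theta\phi+O(\theta\eta k).
$$
Also $\int|P_t|^2dt=\kappa^2\psi/(3L^2)$. Expanding $0\le\int(|\dot Z+\theta H'|^2+|\dot E+\theta P_t|^2)dt$ now yields
$$
\mathcal D\ge\theta^2\phi-\frac{\kappa^2\theta^2}{3L^2}\psi-O(\theta^2\eta k).
$$
Since $\psi\le\psi_*$, this proves (a).

*Proof of (b).* With $\varrho=1-L^{-2}$, choose the $k\times2k$ matrices
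$$
a=A_1^{1/2}\begin{pmatrix}I&0\end{pmatrix},\qquad b=B_2^{1/2}\begin{pmatrix}\varrho R_*'&\sqrt{1-\varrho^2}\,I\end{pmatrix}.
$$
Then $\psi=\psi_*-O(k/L^2)$ and $\Delta^{-1}=O(L)$. Put $\beta=\kappa-1$ and
$$
Y_t=\begin{pmatrix}C_t&e_t\\0&LI\end{pmatrix},\qquad e_t=-\frac{\beta\theta}{L}\,t(1-t)\,\Delta H,\qquad
N=\operatorname{diag}\Big(-\frac{I_k}{1-t},\ \frac{I_k}{t}\Big).
$$
The covariance $YY'$ runs from $\bar G_0$ to $\bar G_1$, and $Y^{-1}=O(L/\sigma)$ on $[\sigma,1-\sigma]$. Direct computation gives
$$
NC=\Delta,\qquad \dot e-Ne=\beta\theta L^{-1}CH. \tag{11}
$$

We now approximate $V^0$. Define
$$
h=\kappa^2\theta\,(L^2I+\kappa CC')^{-1}CH,\qquad \omega=(C'h-\theta H)/L,
$$
$$
V=\dot Y+Y\begin{pmatrix}0&-\omega\\ \omega'&0\end{pmatrix}=\begin{pmatrix}\Delta+e\omega'&\dot e-C\omega\\ L\omega'&0\end{pmatrix},\qquad
\Lambda=\begin{pmatrix}\kappa N&h\\ h'&0\end{pmatrix}.
$$
By (11), these choices satisfy $\theta F\Delta+L\omega'=h'C$ and $\kappa(\dot e-C\omega)=\kappa Ne+Lh$. Hence (7) and (11) give, uniformly in $t$,
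$$
\mathbf TV-\Lambda Y=O(\theta\eta),\qquad V-\operatorname{diag}(N,0)\,Y=O(\theta). \tag{12}
$$
By (3), the circulating matrix $V^0-V$ has Frobenius norm $O(\theta\eta\sqrt k)$. It is orthogonal to $\operatorname{diag}(N,0)Y$, so
$$
|V^0|^2=|V|^2+O(\theta^2\eta k). \tag{13}
$$

Next, $h=\kappa^2\theta L^{-2}CH+O(\theta L^{-4})$ and $\omega=-\theta H/L+O(\theta L^{-3})$. Also $\psi=|aH|^2+|bH|^2$. Put $\nu=\theta^2\psi/(3L^2)$. Up to errors $O(\theta^2L^{-4}k)$, the three nonzero blocks of $V$ give
$$
\begin{aligned}
\int_0^1|\Delta+e\omega'|^2&=|\Delta|^2+2\int_0^1\langle\Delta\omega,e\rangle=|\Delta|^2+\beta\nu,\\
\int_0^1|\dot e-C\omega|^2&=\frac{\theta^2\psi}{L^2}\int_0^1\big(t+\beta(2t-1)\big)^2dt=(1+\beta+\beta^2)\nu,\\
\int_0^1|L\omega|^2&=\theta^2\phi-2\theta\int_0^1\langle CH,h\rangle=\theta^2\phi-2\kappa^2\nu .
\end{aligned}
$$
The sum is $|\Delta|^2+\theta^2\phi-\kappa^2\nu=\mathcal E+O(\theta^2L^{-4}k)$.

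Keep $YY'$ on $[\sigma,1-\sigma]$, and join it to $G_0$ and $G_1$ by segments of duration $\sigma$. The ends of each segment are at Wasserstein distance $O(\sigma\sqrt k)$, so each costs $O(\sigma k)$. The bound $G_t\ge uI$ follows from (9), the bound on $Y^{-1}$, and the corresponding property of segments. ∎

## V. Hardness of Matrix Alignment

We use two published results.

1. *Max-Cut* [15]. For a graph on $v$ vertices and $s\in\{\pm1\}^v$, let $\operatorname{unc}(s)$ count the edges whose ends have equal signs. There is $g_0>0$ such that approximating $\min_s\operatorname{unc}(s)$ within additive error $g_0v$ is NP-hard for graphs of maximum degree three.

2. *Expansion of $SL_2(\mathbb F_p)$*, a consequence of Selberg's theorem [16, Sec. 4.4]. The Cayley graphs with generators $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ have a spectral gap independent of the prime $p$. Consequently, in any orthogonal representation, a vector that each generator moves by at most $\varepsilon$ lies within $O(\varepsilon)$ of its group average.

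Applying the second result to the conjugation action on matrices is the idea behind quantum expanders; see [17].

**Proposition 4.** *There is an absolute constant $g>0$ such that approximating $\mu$ within additive error $gk$ is NP-hard, for rational symmetric matrices with spectra in $[1,3]$.*

*Proof.* Constants in this proof are absolute. Let $\Gamma$ be the adjacency matrix of a graph on $v$ vertices with maximum degree three. Fix a small rational $\lambda\le1/10$. Choose a prime $p$ between $\max(2v,\lambda^{-2})$ and twice that number, and put $q=p+1$.

Let $\Pi_1,\Pi_2,\Pi_3$ be the symmetric permutation matrices of the involutions
$$
z\mapsto-z,\qquad z\mapsto1-z,\qquad z\mapsto-1/z
$$
of the projective line over $\mathbb F_p$. The two generators above act on this line as a product of the first two involutions and as the third. Let $h_1,\dots,h_v\in\{0,\pm1\}^q$ be distinct rows of the Sylvester–Hadamard matrix whose order lies in $(q/2,q]$, padded with zeros. Then $|h_i-h_j|^2\ge q$ for $i\ne j$.

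Put $P_j=I_v\otimes\Pi_j$ for $j\le3$, $P_4=\bigoplus_i\operatorname{diag}(h_i)$, and $k=5vq$. With $\mathbf 1\in\mathbb R^5$ the all-ones vector, define
$$
D=\operatorname{diag}(1,\dots,5)\otimes I,\quad M=\mathbf 1\mathbf 1'\otimes I+\operatorname{diag}(P_1,\dots,P_4,0),\quad N=\operatorname{diag}(0,0,0,0,\Gamma\otimes I_q),
$$
$$
A_1=B_1=I+D/5,\qquad A_2=2I+\lambda M+\lambda^2N,\qquad B_2=2I+\lambda M-\lambda^2N .
$$
The spectra lie in $[1,3]$, and
$$
A_2R-RB_2=\lambda[M,R]+\lambda^2(NR+RN). \tag{14}
$$
The matrix $R_s=I_5\otimes\operatorname{diag}(s)\otimes I_q$ commutes with $D$ and $M$. Its objective value in (6) is $8\lambda^4q\operatorname{unc}(s)$. In particular, $\mu=O(\lambda^4k)$.

Now let $R$ be a minimizer. Write $\approx$ for equality up to Frobenius error $O(\lambda\sqrt k)$. We show that $R\approx R_s$ for some $s$.

Let $\hat R=\operatorname{diag}(R_1,\dots,R_5)$ be the block-diagonal part of $R$. Then $|R-\hat R|\le|[D,R]|=O(\lambda^2\sqrt k)$. Replacing $R$ by $\hat R$ therefore changes the right side of (14) by $O(\lambda^3\sqrt k)$ in Frobenius norm. It follows that $[M,\hat R]\approx0$, and the blocks of this commutator give
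$$
R\approx I_5\otimes R_5,\qquad [P_j,R_5]\approx0\quad(j\le4).
$$
The last diagonal block of $[M,\hat R]$ vanishes, so (14) also gives
$$
\sqrt\mu\ge\lambda^2\big|(\Gamma\otimes I)R_5+R_5(\Gamma\otimes I)\big|-O(\lambda^3\sqrt k). \tag{15}
$$

By expansion, $R_5\approx\bar R_5$, where $\bar R_5$ is its average under conjugation by $SL_2(\mathbb F_p)$. The action on the projective line is doubly transitive. Hence
$$
\bar R_5=X\otimes(I-\Pi_0)+X_0\otimes\Pi_0,\qquad\|X\|,\|X_0\|\le1,
$$
where $\Pi_0$ is the rank-one projection onto constant vectors. This differs from $X\otimes I$ by at most $2\sqrt v\le\lambda\sqrt k$, so $R_5\approx X\otimes I$. Next,
$$
q\sum_{i\ne j}X_{ij}^2\le\sum_{i,j}X_{ij}^2|h_i-h_j|^2=\big|[P_4,X\otimes I]\big|^2=O(\lambda^2k).
$$
Thus $R\approx I_5\otimes\operatorname{diag}(X_{ii})\otimes I_q$. An orthogonal matrix nearest to this diagonal matrix is $R_s$ with $s_i=\operatorname{sign}X_{ii}$, taking either sign at zero. Since $R$ is itself orthogonal, $R\approx R_s$.

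Substituting in (15), and using the upper bound already found, we get
$$
\frac{\mu}{\lambda^4k}=\frac{8}{5v}\min_s\operatorname{unc}(s)+O(\lambda).
$$
Choose $\lambda$ so that the error term is at most $g_0/2$ in absolute value, and take $g=\lambda^4g_0/2$. ∎

## VI. Hardness of Minimizing Entropy Production

To approximate $S$ within a factor $\rho$ means to output a number in $[S/\rho,\rho S]$. The input is a pair of rational matrices $\Sigma_0,\Sigma_1$ of arbitrary size.

### A. General quadratic potentials

**Proposition 5.** *For every $\bar\kappa>1$ there is $c>0$ with the following property. Fix any rational $T_h>T_c>0$ with $T_h/T_c\le\bar\kappa$. Then it is NP-hard to approximate $S_*$ within a factor $1+c\alpha$. This holds already for fast transitions in which half of the coordinates are at each temperature, $t_f$ is fixed, and the spectra of $\Sigma_0,\Sigma_1$ lie in a fixed compact subset of $(0,\infty)$. The duration and this subset may depend on the temperatures and $\bar\kappa$, but not on the dimension.*

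*Proof.* Apply Section IV to an instance from Proposition 4. Take $L$ to be a large integer, $\eta=L^{-4}$, and $\sigma\le\theta^2L^{-4}$ a small rational constant. Let $\Sigma_i$ be a rational symmetric matrix within operator-norm distance $\sigma^3T_c$ of
$$
T^{1/2}Q'(\bar G_i+2\sigma^3I)\,QT^{1/2}.
$$
It can be computed in polynomial time, since only well-conditioned matrix functions are needed, to constant accuracy. The corresponding $G_i$ satisfy (9), which also bounds the spectra.

By (5) and Proposition 3(a), $d(G_0,G_1)^2\ge\mathcal E-O(\theta^2L^{-4}k)$. Apply Proposition 2(b) to every competing path, and Proposition 2(a) to the path of Proposition 3(b). Choosing first $\ell$ large and then $t_f$ small, both independently of the instance, we obtain
$$
t_fS_*=\mathcal E+O(\theta^2L^{-4}k), \tag{16}
$$
with a constant depending only on $\bar\kappa$.

For small $\sigma$ we have $t_fS_W\ge k$, because $W_2(\bar G_0,\bar G_1)^2=\operatorname{tr}(A_1+B_2)\ge2k$. Also $\bar I\le4k\sigma^{-3}$. The transition is therefore fast once $t_f$ is a small enough constant.

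Finally, $\mathcal E=O(k)$ and $\alpha\le(\kappa-1)^2=\theta^2L^8$. Put $c=L^{-12}$. By (16), an approximation of $S_*$ within a factor $1+c\alpha$ determines $\mathcal E$ up to $O(\theta^2L^{-4}k)$. By (8), it determines $\mu$ up to $O(k/L^2)$. For $L$ large in terms of $\bar\kappa$ alone, this error is below $gk$. ∎

**Remark 1.** The proof uses only infima, so it does not require an optimal protocol to exist.

### B. Confining potentials

The transitions above expand one block of coordinates quickly, which requires negative stiffness. We remove this requirement by superimposing a strong uniform compression.

**Proposition 6.** *For any fixed rational $T_h>T_c>0$ there is $c_+>0$ such that approximating $S_+$ within a factor $1+c_+$ is NP-hard. This holds for transitions with $S_+<\infty$ that obey the restrictions of Proposition 5.*

*Proof.* Take $\bar\kappa=\kappa$, fix a large integer $L$, and let $\eta$, and hence $\theta$, tend to zero. Put
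$$
\zeta=\theta^{5/4},\qquad\sigma=\theta^{9/4},
$$
and choose end-points satisfying (9) as before. In Steps 1–3, $O(\cdot)$ and $o(\cdot)$ may depend on $L$ and $\kappa$, but not on the instance. In particular $\theta\eta=O(\theta^2)$. We use $Y,V,\Lambda,N$ from the proof of Proposition 3(b).

*Step 1: a modified path.* Let $\Pi$ project onto the second block of $k$ coordinates. On $[\sigma,1-\sigma]$ put
$$
D=I+(t^{-\zeta}-1)\Pi,\quad \hat Y=DY,\quad \hat V=DV+\dot DY,\quad\hat\Lambda=\Lambda-\kappa\zeta t^{-1}\Pi .
$$
Then $\hat V$ is a velocity of $\hat G=\hat Y\hat Y'$. We have $D-I=o(\theta)$, and $\dot DY=O(\zeta)$ because $\Pi Y=O(t)$. The matrices $[\mathbf T,\Pi]$, $[\Lambda,\Pi]$ and $(\mathbf T-\kappa I)\Pi$ are $O(\theta)$. Hence (12) gives
$$
\mathbf T\hat V-\hat\Lambda\hat Y=D(\mathbf TV-\Lambda Y)+[\mathbf T,D]V+[D,\Lambda]Y+(\mathbf T-\kappa I)\dot DY=O(\theta^2). \tag{17}
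$$
Moreover, $\hat V$ is within $O(\theta)$ of the gradient matrix $(\operatorname{diag}(N,0)-\zeta t^{-1}\Pi)\hat Y$. As in (13), $|\hat V^0|^2=|\hat V|^2+O(\theta^3k)$.

The nonzero rows of both $\Pi V$ and $\Pi Y/t$ have the form $(b+O(\theta^2),\ O(\theta))$. Therefore
$$
|\hat V|^2-|V|^2=\big((1-\zeta)^2t^{-2\zeta}-1\big)|b|^2+o(\theta^2k).
$$
The coefficient of $|b|^2$ integrates over $[\sigma,1-\sigma]$ to at most $\zeta^2/(1-2\zeta)+2\sigma=o(\theta^2)$. The modification thus adds at most $o(\theta^2k)$ to the cost.

*Step 2: its expansion rate.* Split $\xi=(\xi_1,\xi_2,\xi_3)$ into blocks of sizes $k,k,2k$. The triangular form of $Y$ gives
$$
|\hat Y^{-1}\xi|=O\big(|\xi_1|/(1-t)+|\xi|/t\big).
$$
By (4), (17) and $\theta^4/\sigma=o(\zeta)$,
$$
\xi'(\hat\Lambda^0-\hat\Lambda)\xi\le\frac{|\xi_1|^2}{1-t}+\frac{o(\zeta)}{t}|\xi|^2 .
$$
The first term is absorbed by the block $-\kappa I/(1-t)$ of $\hat\Lambda$. Together with (7), this gives
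$$
\begin{aligned}
t\,\xi'\hat\Lambda^0\xi&\le\kappa(1-\zeta)|\xi_2|^2+O(\theta)|\xi||\xi_3|+o(\zeta)|\xi|^2,\\
\xi'\mathbf T\xi&\ge\kappa|\xi_2|^2+|\xi_3|^2-O(\theta)|\xi||\xi_3|-O(\theta^2)|\xi|^2 .
\end{aligned}
$$
The two cross terms together are at most $\frac12|\xi_3|^2+O(\theta^2)|\xi|^2$. Hence $t\hat\Lambda^0\le(1-\zeta/2)\mathbf T$ for small $\theta$. The expansion rate is therefore at most $1/(t+\zeta\sigma/2)$.

*Step 3: the two ends.* For a segment between invertible factors, the map $M=Y_1Y_0^{-1}$ has $\mathbf TM$ symmetric and positive definite. Let $m$ be the largest eigenvalue of $M$. If the segment has duration $\delta$, its expansion rate after time $t$ is
$$
\frac{m-1}{\delta+t(m-1)} .
$$
Join $G_0$ to $\hat G_\sigma$ with $\delta=\sigma$. By (9), $m=O(\sigma^{-3/2})$, and the rate is at most $1/(t+\sigma/m)$.

For the segment from $\hat G_{1-\sigma}$ to $G_1$, we claim that $m\le1+O(\sigma)$. Suppose $m\ge1$, and take a unit vector with $M'\xi=m\xi$. Let $\Pi_*$ project onto the first block, which is the kernel of $\bar G_1$. We have
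$$
M\hat G_{1-\sigma}M'=G_1,\qquad\Pi_*G_1\Pi_*=O(\sigma^3),\qquad\hat G_{1-\sigma}^{-1}=O(\sigma^{-2}),
$$
so $\Pi_*M=O(\sqrt\sigma)$. Since $M\mathbf T^{-1}\xi=m\mathbf T^{-1}\xi$, it follows that $\Pi_*\mathbf T^{-1}\xi=o(1)$, and then $\Pi_*\xi=o(1)$ by (7). Thus $\xi'\bar G_1\xi\ge1-o(1)$. Both $G_1$ and $\hat G_{1-\sigma}$ equal $\bar G_1+O(\sigma)$, so
$$
m^2=\frac{\xi'G_1\xi}{\xi'\hat G_{1-\sigma}\xi}=1+O(\sigma),
$$
as claimed. Traverse this segment in a sufficiently large constant multiple of $\sigma$, so that its rate is at most $1/2$.

Rescale the total duration, which is $1+O(\sigma)$, to one. The segments and this rescaling cost $O(\sigma k)=o(\theta^2k)$. Now fix a sufficiently small rational $\eta$. We have a path from $G_0$ to $G_1$ with
$$
J_0\le\mathcal E+O(\theta^2L^{-4}k),\qquad G_t\ge uI,\qquad\text{expansion rate}\le\frac1{t+\varepsilon}. \tag{18}
$$
Here $u>0$ and the rational $\varepsilon>0$ do not depend on the instance. From (18) onward, the constants in $O(\cdot)$ again depend only on $\kappa$.

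*Step 4: uniform compression.* We use the projective symmetry of the free-particle action (see [18]). Put $r=\varepsilon/(1+\varepsilon)$. For $s\in[0,1]$ define
$$
\chi(s)=1-(1-r)s,\qquad t(s)=rs/\chi(s),\qquad\tilde Y_s=\chi(s)\,Y_{t(s)} .
$$
This is a bijection from the admissible curves between $G_0$ and $G_1$ to those between $G_0$ and $r^2G_1$. Since $dt/ds=r/\chi^2$,
$$
\int_0^1|\dot{\tilde Y}|^2ds=\Big[\chi\dot\chi\,|Y_{t(s)}|^2\Big]_0^1+r\int_0^1|\dot Y|^2dt=(1-r)\operatorname{tr}(G_0-rG_1)+r\int_0^1|\dot Y|^2dt .
$$
The same affine relation therefore holds for $d^2$ and for $J_0$.

As $t+\varepsilon=r/((1-r)\chi)$, the image of the path in (18) has expansion rate at most
$$
-\frac{1-r}{\chi}+\frac{r}{\chi^2}\cdot\frac1{t+\varepsilon}=0 .
$$
It is therefore realized with $K(t)>0$, and its covariance stays above $r^2uI$.

Consider the transition from $\Sigma_0$ to $r^2\Sigma_1$. Proposition 2(a) bounds $S_+$ from above through this path. Propositions 2(b) and 3(a), with (5), bound $S_*\le S_+$ from below. For a small enough constant $t_f$,
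$$
t_fS_+=(1-r)\operatorname{tr}(G_0-rG_1)+r\big[\mathcal E+O(\theta^2L^{-4}k)\big].
$$
The transition is fast for small $t_f$, since the first block alone gives $t_fS_W\ge k/4$, while $\bar I/k$ is bounded independently of the instance.

The traces $\operatorname{tr}G_i=\operatorname{tr}(T^{-1}\Sigma_i)$ are known, and $t_fS_+=O(L^2k)$. An approximation within a factor $1+c_+$, with $c_+=r\theta^2L^{-6}$, thus determines $\mu$ up to $O(k/L^2)$. For large $L$ this is below $gk$. ∎

## VII. Conclusions

With one temperature, the least entropy production over quadratic potentials has a closed form. With any two distinct fixed rational temperatures, it has no polynomial-time approximation scheme unless P = NP, whether or not the potential must be confining. Under the same assumption, no shooting method or convex reformulation for the problem of [4] can be guaranteed to find the optimal value in polynomial time. For fast transitions with unrestricted stiffness and bounded temperature ratio, the best relative error achievable in polynomial time is then of order $(T_h-T_c)^2/(T_hT_c)$, and the weighted Wasserstein formula already attains that order.

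These results concern quadratic potentials and growing dimension. They do not address the planar case or general potentials. The constants $c$ and $c_+$ are small, and we have not tried to optimize them. It remains open whether the hardness factor grows without bound with $T_h/T_c$, and how well slow transitions can be approximated.
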